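\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{thmram}{Ram's theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{counterex}{Counterexample}

\newcommand{\IG}{\mathrm{IG}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title[Symmetry, Straight Lines and Prime Powers]{Symmetry Forces the
Straight Line of Integrated Gradients Exactly in Prime Power Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


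\begin{document}

\begin{abstract}
  We study symmetry-preserving attribution paths that need not be
  monotonic.  With $n$ interchangeable variables, such a path must
  contain the straight line of Integrated Gradients (IG) if and only
  if $n$ is a prime power.  More generally, we use Sylow subgroups to
  characterize the symmetric domains that contain such a path.  We
  also find the exact cost, in asymmetry or in length, of avoiding the
  straight line.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Path Methods}

Let $F:\R^n\to\R$, $n\geq 2$, be the score computed by a network.  A
path method explains the change of $F$ between a baseline $\bp$ and an
input $\bq$ by choosing a path $\gamma$ from $\bp$ to $\bq$ and
crediting the $i$-th variable with
\[
  \IG^\gamma_i(F)=\int_0^1 \partial_iF(\gamma(t))\,\gamma_i'(t)\,dt\,.
\]
The straight line gives Integrated Gradients \cite{sundararajan}.  The
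argument offered there for this choice rests on the following
property.

\begin{itemize}
\item \emph{Symmetry Preserving.}  Call two variables $x_i,x_j$
  \emph{interchangeable} if $p_i=p_j$ and $q_i=q_j$.  Two such
  variables must get the same credit for every $F$ that is symmetric
  in them.
\end{itemize}

Lerma and Lucas \cite[Theorem~1]{lerma} showed that a strictly
monotonic smooth path has this property for $x_i,x_j$ exactly when
$\gamma_i\equiv\gamma_j$.  From $\zero=(0,\dots,0)$ to
$\one=(1,\dots,1)$ this leaves only the straight line.  Lundstrom and
Razaviyayn \cite{lundstrom} added affine scale invariance and
characterized IG among monotone path methods.  Paths that are not
monotonic are also in use, for instance in order to stay on a data
manifold \cite{zaher}, and these results do not cover them.  For the
curved paths of \cite{kapishnikov,salek}, symmetry is checked through
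the sufficient condition $\gamma_i\equiv\gamma_j$.

\subsection{Symmetry Without Monotonicity}

\subsubsection{Forced Ties}

The two results of \cite{lerma} pull in opposite directions.  The
Gradient Theorem proved there needs $F$ to be differentiable almost
everywhere along the path, so for $F=\max(x_i,x_j)$ the path has to
stay off the tie $x_i=x_j$.  The symmetry theorem keeps a monotonic
path on that tie.  We ask whether giving up monotonicity helps:
\emph{which ties can a symmetry-preserving path avoid?}

Such a path need not \emph{be} the straight line, since a detour
travelled forth and back changes no attribution.  But it might have to
\emph{contain} the line.  We will see that it has to for
$n=2,3,4,5,7,8,9,11,\dots$, the prime powers, and that for
$n=6,10,12,\dots$ it can miss every interior point of the line
(Corollary~\ref{c:line}).  This is a case of Theorem~\ref{t:sylow},
which applies to any group of permutations and any domain invariant
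under it.  A symmetry-preserving path exists in the domain if and only
if, for each prime, baseline and input can be joined in the part of
the domain fixed by a Sylow subgroup.

\subsubsection{Approximate Symmetry}

The obstruction is quantitative.  If $n$ is a prime power, the least
possible asymmetry of a path that misses a fraction $m$ of the line is
exactly $4m/n$, however long the path is.  For other $n$ the asymmetry
can vanish, and we determine how much length this takes
(Theorem~\ref{t:cost}).  We also show that a symmetric domain
containing a nearly symmetry-preserving path is close to one
containing an exactly symmetry-preserving path
(Theorem~\ref{t:stable}).

\subsubsection{Related Ideas}

Counting modulo a prime to find fixed points is the idea of Smith
theory \cite{smith}, and combining Sylow subgroups of coprime indices
is the transfer argument, used for example by \"Ozaydin
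\cite{ozaydin}.  A similar prime power dichotomy, also driven by
binomial coefficients, was found by Casta\~neda and Rajsbaum
\cite{castaneda} in distributed computing.  Smith theory does not
apply directly here, because a symmetry-preserving path need not be a
symmetric object (Counterexample~\ref{x:cube}).  Our main task is to
extract integer invariants from the attributions alone.  For this we
use shifted grids, as Federer and Fleming do \cite{federer}, and
products of powers, as in Owen's formula for weighted Shapley values
\cite{owen}.

\section{Main Results}

A \emph{path} is a Lipschitz map $\gamma:[0,1]\to\R^n$, with endpoints
$\bp=\gamma(0)$ and $\bq=\gamma(1)$, image $\Gamma$, and Euclidean
length $L(\gamma)$.  This covers all curves of finite length.  As in
\cite{lerma}, the path does not depend on $F$.  We write
$[n]=\{1,\dots,n\}$, and $\one_A$ for the indicator vector of
$A\subseteq[n]$.  A permutation $g$ acts by $(g\bx)_{g(i)}=x_i$.
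Distances between points are taken in the maximum norm, and $|E|$ is
the Lebesgue measure of $E\subseteq\R$.  The functions $F$ are of class
$C^\infty$.\footnote{Testing only these functions makes our necessary
  conditions stronger.  The symmetry-preserving paths that we
  construct also work, by the same computation, for the Lipschitz
  functions admitted in \cite{lerma}.  Those in
  Corollary~\ref{c:line} and Theorem~\ref{t:cost} are piecewise
  polynomial, and become $C^1$ when reparametrized to have zero speed
  at the corners.}

\begin{definition}
  For interchangeable $x_i,x_j$, let $\Delta_{ij}(\gamma)$ be the
  supremum of $|\IG^\gamma_i(F)-\IG^\gamma_j(F)|$ over all $F$ that
  are symmetric in $x_i,x_j$ and satisfy $|\partial_kF|\leq1$ for
  every $k$.  The \emph{asymmetry} $\Delta(\gamma)$ is the largest of
  these numbers, or $0$ if there is no such pair.
\end{definition}

A path is symmetry-preserving exactly when $\Delta(\gamma)=0$, as one
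sees by multiplying $F$ by a radial cutoff and a small constant.

First we attach integers to a path.  Fix $\delta>0$.  For
$s\in(0,\delta)$, the hyperplanes $x_k\in s+\delta\Z$ cut $\R^n$ into
the open cubes
\[
  Q_{s,\by}=\prod_{k=1}^n\,(s+\delta y_k,\;s+\delta y_k+\delta)\,,
  \qquad \by\in\Z^n\,.
\]
Call a time $t\in(0,1)$ \emph{good} if it is a Lebesgue point of
$\gamma'$, and $\gamma_i'(t)=\gamma_j'(t)$ whenever
$\gamma_i(t)-\gamma_j(t)\in\delta\Z$.  Almost every time is good,
because the derivative of a Lipschitz function vanishes almost
everywhere on each level set.  Call $s$ \emph{regular} if, for each
$k$, every solution of $\gamma_k(t)\in s+\delta\Z$ is a good time with
$\gamma_k'(t)\neq0$.  Almost every $s$ is regular.  This follows from
the area formula
\begin{equation}\label{e:area}
  \int_Z|\gamma_k'(t)|\,dt=\int_\R\#\{t\in Z:\gamma_k(t)=u\}\,du\,,
\end{equation}
applied to the set $Z$ of times that are not good or have
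$\gamma_k'(t)=0$.

\begin{definition}
  Let $s$ be regular.  A \emph{crossing} is a time $t$ at which the
  set $A=\{k:\gamma_k(t)\in s+\delta\Z\}$ is nonempty, and $A$ is its
  \emph{type}.  The \emph{flux} $c_{s,\by}(A)$ is the number of
  crossings of type $A$ at which $\gamma$ enters $Q_{s,\by}$, minus
  the number at which it leaves $Q_{s,\by}$.
\end{definition}

There are finitely many crossings, since at an accumulation point some
$\gamma_k$ would lie in $s+\delta\Z$ and have derivative zero.  At a
crossing of type $A$ the coordinates in $A$ share one nonzero
derivative, so the index $\by$ of the current cube changes by
$\pm\one_A$.

The next result recovers fluxes from attributions.  Fix a
nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$
and to $1$ on $[1,\infty)$.  Given $s$, $\by$, a vector $\bw$ of
positive integer \emph{weights}, and $0<\varepsilon<\delta/2$, put
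$a_k=s+\delta y_k$ and
\begin{equation}\label{e:test}
  \chi_k(u)=\left[\psi\Bigl(\frac{u-a_k}{\varepsilon}\Bigr)\,
    \psi\Bigl(\frac{a_k+\delta-u}{\varepsilon}\Bigr)\right]^{w_k},
  \qquad \Phi(\bx)=\prod_{k=1}^n\chi_k(x_k)\,.
\end{equation}
Thus $\chi_k$ rises from $0$ to $1$ on a ramp of width $\varepsilon$
and returns to $0$ on a second ramp.  For a function $c$ on the
nonempty subsets of $[n]$, write
\[
  \phi_i(c,\bw)=\sum_{A\ni i}c(A)\,\frac{w_i}{w(A)}\,,
  \qquad w(A)=\sum_{k\in A}w_k\,.
\]

\begin{prop}[Crossing Formula]\label{p:cross}
  If $s$ is regular, then
  \[
    \lim_{\varepsilon\to0}\IG^\gamma_i(\Phi)=\phi_i(c_{s,\by},\bw)\,.
  \]
\end{prop}

\begin{proof}
  We have
  \[
    \IG_i^\gamma(\Phi)=\int_0^1(\chi_i\circ\gamma_i)'
    \prod_{k\neq i}(\chi_k\circ\gamma_k)\,dt\,.
  \]
  For small $\varepsilon$ the integrand vanishes outside the disjoint
  intervals $|t-t_0|\leq2\varepsilon/|v|$, where $t_0$ runs over the
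  crossings whose type $A$ contains $i$, and $v=\gamma_i'(t_0)$.  Fix
  one of them and put $t=t_0+\varepsilon\tau$.  Since $t_0$ is a
  Lebesgue point, $(\gamma(t)-\gamma(t_0))/\varepsilon$ tends to
  $\tau\gamma'(t_0)$ uniformly for $|\tau|\leq2/|v|$, and its
  derivative in $\tau$ converges in $L^1$.  In the same sense,
  \[
    \chi_k(\gamma_k(t))\longrightarrow
    \begin{cases}
      \psi(v\tau)^{w_k} & \text{if } \gamma_k(t_0)=a_k\,,\\
      \psi(-v\tau)^{w_k} & \text{if } \gamma_k(t_0)=a_k+\delta\,,\\
      1 & \text{if } a_k<\gamma_k(t_0)<a_k+\delta\,,\\
      0 & \text{otherwise.}
    \end{cases}
  \]
  Suppose that the last case occurs for some $k$, or that both of the
  first two cases occur.  Then the limiting integrand is zero, and the
  path neither enters nor leaves $Q_{s,\by}$ at $t_0$.

  Otherwise the path enters or leaves the cube.  The limiting factors
  are $1$ for $k\notin A$ and $z^{w_k}$ for $k\in A$, where
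  $z=\psi(\pm v\tau)$ runs from $0$ to $1$ at an entry and from $1$ to
  $0$ at an exit.  The contribution of $t_0$ therefore tends to
  $\pm\int_0^1w_iz^{w(A)-1}\,dz=\pm w_i/w(A)$, with the plus sign at
  an entry.  Summing over $t_0$ gives the formula.
\end{proof}

Next we bring in the primes.

\begin{definition}
  For a partition $\pi$ of $[n]$, let $V_\pi$ be the space of vectors
  that are constant on each block, and $S_\pi$ the group of
  permutations that preserve each block.  A subset of $[n]$ is
  \emph{split} if it is not a union of blocks.  For a prime $\ell$, we
  call $\pi$ an \emph{$\ell$-partition} if every block size is a power
  of $\ell$, size $1$ included.  A path with endpoints in $V_\pi$ is
  \emph{$\pi$-balanced} if $i\mapsto\IG_i^\gamma(F)$ is constant on
  each block for every $S_\pi$-invariant~$F$.
\end{definition}

Every symmetry-preserving path with endpoints in $V_\pi$ is
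$\pi$-balanced.

\begin{lem}\label{l:arith}
  Let $\pi$ be an $\ell$-partition and let $c$ be integer valued.
  Suppose that $i\mapsto\phi_i(c,\bw)$ is constant on each block for
  all weights $\bw\in V_\pi$.  Then $\ell$ divides
  $\sum_{A\text{ split}}c(A)$.
\end{lem}

\begin{proof}
  Let $O_1,\dots,O_r$ be the blocks.  For a split set $A$ write
  \[
    (|A\cap O_1|,\dots,|A\cap O_r|)=d(A)\,\alpha(A)\,,
  \]
  where $d(A)$ is the greatest common divisor of the entries.  For
  each vector $\alpha$ that occurs, let $\mathcal A_\alpha$ be the
  family of split sets with $\alpha(A)=\alpha$, and put
  \[
    C_\alpha=\sum_{A\in\mathcal A_\alpha}c(A)\,,\qquad
    \beta_{\alpha,i}=\sum_{A\in\mathcal A_\alpha,\ A\ni i}
    \frac{c(A)}{d(A)}\,.
  \]
  It suffices to show that $\ell$ divides each $C_\alpha$.

  Give weight $z_b$ to the elements of $O_b$, and let $i,j$ lie in one
  block.  Unions of blocks contribute equally to $\phi_i$ and
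  $\phi_j$, so
  \[
    \sum_\alpha\frac{\beta_{\alpha,i}-\beta_{\alpha,j}}{\alpha\cdot\bz}=0
  \]
  for all positive integer vectors $\bz$.  Hence this is an identity
  of rational functions.  The linear forms $\alpha\cdot\bz$ are
  pairwise non-proportional, so their reciprocals are linearly
  independent, and $\beta_{\alpha,i}=\beta_{\alpha,j}$.  The sum of
  $\beta_{\alpha,i}$ over $i\in O_b$ is $\alpha_bC_\alpha$.  Therefore
  \[
    \beta_{\alpha,i}=\frac{\alpha_b}{|O_b|}\,C_\alpha
    \qquad(i\in O_b)\,.
  \]

  Choose $b$ so that $\alpha_b/|O_b|$ is positive and as small as
  possible, and write this fraction as $u/\ell^e$ in lowest terms.
  For $A\in\mathcal A_\alpha$ we have
  \[
    d(A)\,u/\ell^e=|A\cap O_b|/|O_b|<1\,,
  \]
  since otherwise, by the choice of $b$, the set $A$ would contain
  every block that it meets.  So $e\geq1$ and $d(A)<\ell^e$ for all
  $A\in\mathcal A_\alpha$.  It follows that the reduced denominator of
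  $\beta_{\alpha,i}$ is not divisible by $\ell^e$.  Since
  $\beta_{\alpha,i}=uC_\alpha/\ell^e$ for $i\in O_b$, and
  $\ell\nmid u$, we get $\ell\mid C_\alpha$.
\end{proof}

\begin{lem}\label{l:connect}
  Let $\bp,\bq\in V_\pi$, let $s$ be regular, and suppose that
  \begin{equation}\label{e:cong}
    \sum_{A\text{ split}}c_{s,\by}(A)\equiv0\pmod\ell
    \qquad\text{for every }\by\in\Z^n\cap V_\pi\,.
  \end{equation}
  Then $V_\pi$ contains a polygonal path from $\bp$ to $\bq$ that stays
  within distance $\delta/2$ of $\Gamma$ and has length at most
  $2^n\sqrt n\,(L(\gamma)+\delta)$.
\end{lem}

\begin{proof}
  Call two cubes \emph{linked} if $\gamma$ passes from one to the
  other at a crossing whose type is a union of blocks.  Let $Y$ be the
  finite set of indices of the cubes that can be reached by links, in
  either direction, from the cube containing $\bp$.  Then
  $Y\subseteq V_\pi$.

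  If the cube containing $\bq$ is not among them, then counting
  entries and exits gives
  \[
    \sum_{\by\in Y}\sum_Ac_{s,\by}(A)=-1\,.
  \]
  A crossing whose type is a union of blocks has both of its cubes in
  $Y$ or neither, so it contributes $0$.  The other crossings together
  contribute a multiple of $\ell$ by (\ref{e:cong}).  This is a
  contradiction.

  So a sequence of distinct linked cubes leads from $\bp$ to $\bq$.
  Join $\bp$, their centers, and $\bq$ by segments, all of which lie
  in $V_\pi$.  Two consecutive centers are within $\delta/2$ of the
  point where $\gamma$ crosses between their cubes, and hence so is
  the segment joining them.  The first and last segments are within
  $\delta/2$ of $\bp$ and $\bq$.  A piece of $\gamma$ of length at most
  $\delta$ meets at most $2^n$ open cubes, so we have used at most
  $2^n(L(\gamma)/\delta+1)$ cubes.  Each accounts for length at most
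  $\sqrt n\,\delta$.
\end{proof}

\begin{thm}[Forced Ties]\label{t:ties}
  If $\pi$ is an $\ell$-partition and $\gamma$ is $\pi$-balanced, then
  $\Gamma\cap V_\pi$ contains a path from $\bp$ to $\bq$.
\end{thm}

\begin{proof}
  Take $\delta>0$ and a regular $s$.  For $\by,\bw\in V_\pi$ the
  function $\Phi$ is $S_\pi$-invariant.  By Proposition~\ref{p:cross},
  $c_{s,\by}$ satisfies the hypothesis of Lemma~\ref{l:arith}, so
  (\ref{e:cong}) holds.  Now let $\delta\to0$, and parametrize the
  paths given by Lemma~\ref{l:connect} with constant speed.  Their
  lengths are bounded, so by the Arzel\`a--Ascoli theorem a
  subsequence converges uniformly to a Lipschitz path from $\bp$ to
  $\bq$.  The limit lies in both of the closed sets $\Gamma$ and
  $V_\pi$.
\end{proof}

In a symmetric domain this is the only obstruction.  We state the
result for any group of permutations, so as to include symmetries such
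as the flips or the cyclic shifts of an image.

\begin{definition}
  Let $G$ be a group of permutations fixing $\bp$ and $\bq$.  A path
  is \emph{$G$-symmetry preserving} if
  $\IG^\gamma_{g(i)}(F)=\IG^\gamma_i(F)$ for all $i$ whenever $g\in G$
  and $F\circ g=F$.  For a subgroup $P$, we write $\Fix(P)$ for the
  space of vectors fixed by $P$.
\end{definition}

\begin{thm}\label{t:sylow}
  Let $G$ be a group of permutations fixing $\bp$ and $\bq$, and let
  $X\subseteq\R^n$ be any $G$-invariant set.  For each prime $\ell$
  choose a Sylow $\ell$-subgroup $P_\ell$ of $G$, trivial if
  $\ell\nmid|G|$.  Then \textup{(1)} and \textup{(2)} are equivalent.
  \begin{itemize}
  \item[(1)] $X$ contains a $G$-symmetry preserving path from $\bp$ to
    $\bq$.
  \item[(2)] For every prime $\ell$, the set $X\cap\Fix(P_\ell)$
    contains a path from $\bp$ to~$\bq$.
  \end{itemize}
  If $G$ consists of all permutations fixing $\bp$ and $\bq$, both are
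  equivalent to:
  \begin{itemize}
  \item[(3)] $X$ contains a symmetry-preserving path from $\bp$ to
    $\bq$.
  \end{itemize}
\end{thm}

\begin{proof}
  (1) or (3) $\Rightarrow$ (2).  The orbits of $P_\ell$ form an
  $\ell$-partition $\pi$ with $V_\pi=\Fix(P_\ell)$.  An
  $S_\pi$-invariant function is invariant under the elements of
  $P_\ell$ and under the transpositions within a block.  So under
  either assumption the path is $\pi$-balanced, and
  Theorem~\ref{t:ties} applies.

  (2) $\Rightarrow$ (1).  Let $\sigma_\ell$ be the path given for
  $\ell$.  Its translate $h\sigma_\ell$, for $h\in G$, goes from $\bp$
  to $\bq$ in $X$ and depends only on the coset $hP_\ell$.  Since
  $\ell$ does not divide $[G:P_\ell]$, there are integers $a_\ell$,
  almost all zero, with $\sum_\ell a_\ell[G:P_\ell]=1$.  For each
  $\ell$ and each coset take $|a_\ell|$ copies of $h\sigma_\ell$,
  reversed if $a_\ell<0$.  The forward copies outnumber the reversed
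  ones by exactly one.  Following them alternately, we obtain a path
  $\gamma$ from $\bp$ to $\bq$ in $X$, with
  \[
    \IG^\gamma_i(F)=\sum_\ell a_\ell\sum_{hP_\ell\in G/P_\ell}
    \IG_i^{h\sigma_\ell}(F)\,.
  \]
  For any path $\sigma$ the chain rule gives
  $\IG^{g\sigma}_{g(i)}(F)=\IG^\sigma_i(F\circ g)$.  Each $g\in G$
  permutes the cosets, so
  $\IG^\gamma_{g(i)}(F)=\IG^\gamma_i(F\circ g)$, which proves (1).

  (1) $\Rightarrow$ (3).  Here $G$ contains the transposition of every
  interchangeable pair.
\end{proof}

\begin{cor}\label{c:line}
  Let $\bp=\zero$ and $\bq=\one$, and let $\kappa$ be the largest
  prime power not exceeding $n$.
  \begin{itemize}
  \item[(1)] Given any $\kappa$ coordinates and any $u\in[0,1]$, every
    symmetry-preserving path has a point where these coordinates all
    equal $u$.
  \item[(2)] Some symmetry-preserving path in $[0,1]^n$ has no point
    with $\kappa+1$ equal coordinates, other than $\zero$ and $\one$.
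  \end{itemize}
  In particular, every symmetry-preserving path contains the straight
  line from $\zero$ to $\one$ if and only if $n$ is a prime power.
\end{cor}

\begin{proof}
  For (1), apply Theorem~\ref{t:ties} with the $\kappa$ coordinates as
  one block and singletons as the others, and use the intermediate
  value theorem.  For (2), let $G=S_n$, and let $X$ consist of $\zero$,
  $\one$ and the points of $[0,1]^n$ without $\kappa+1$ equal
  coordinates.  Number the orbits of $P_\ell$ by $1,2,\dots$, and let
  $b(k)$ be the number of the orbit containing $k$.  Each orbit has at
  most $\kappa$ elements, so $t\mapsto(t^{b(1)},\dots,t^{b(n)})$ is a
  path in $X\cap\Fix(P_\ell)$.  Now apply Theorem~\ref{t:sylow}.
\end{proof}

We turn to paths that preserve symmetry only approximately.  The point
is that a small asymmetry still forces an \emph{exact} symmetry of the
fluxes for most positions of the grid.

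\begin{prop}\label{p:quant}
  Let $\gamma$ be a path and $\delta>0$.  For interchangeable
  $x_i,x_j$, let $E_{ij}$ be the set of regular $s$ such that, for some
  $\by$ with $y_i=y_j$, the function $c_{s,\by}$ is not invariant
  under the transposition of $i$ and $j$.
  \begin{itemize}
  \item[(1)] We have $|E_{ij}|\leq\Delta_{ij}(\gamma)/2$.
  \item[(2)] If $\pi$ is an $\ell$-partition and $\bp,\bq\in V_\pi$,
    then \textup{(\ref{e:cong})} holds for all $s\in(0,\delta)$ outside
    a set of measure at most $n\Delta(\gamma)/4$.
  \end{itemize}
\end{prop}

\begin{proof}
  (1) Consider only pairs $(\by,\bw)$ with $y_i=y_j$ and $w_i=w_j$.
  For regular $s$ and $C\subseteq[n]\setminus\{i,j\}$, put
  $e(C)=c_{s,\by}(C\cup\{i\})-c_{s,\by}(C\cup\{j\})$.  By
  Proposition~\ref{p:cross},
  \[
    D_{\by,\bw}(s):=\lim_{\varepsilon\to0}
    \bigl(\IG^\gamma_i(\Phi)-\IG^\gamma_j(\Phi)\bigr)
    =\sum_Ce(C)\,\frac{w_i}{w_i+w(C)}\,.
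  \]
  As a limit of continuous functions of $s$, this is measurable.  It
  vanishes if $s\notin E_{ij}$.  If $s\in E_{ij}$, choose $\by$ with
  $e\not\equiv0$, and a set $B$ that is minimal with $e(B)\neq0$.  Give
  weight $1$ to the elements of $B$, weight $M$ to $i$ and $j$, and
  weight $M^2$ to the rest.  As $M\to\infty$ the sum tends to
  $\sum_{C\subseteq B}e(C)=e(B)$, a nonzero integer.

  Hence, for any fixed $0<\theta<1$, the set $E_{ij}$ is the union of
  the countably many measurable sets $\{|D_{\by,\bw}|>\theta\}$.
  Choose finitely many disjoint compact sets $K_1,\dots,K_r$, each
  contained in one of these sets, whose union $K$ satisfies
  $|K|\geq\theta|E_{ij}|$.  For $s\in K_h$, let $\chi_{s,k}$ and
  $\Phi_s$ be the functions (\ref{e:test}) formed with the pair
  $(\by,\bw)$ chosen for $K_h$.  Define
  \[
    \begin{aligned}
      D^\varepsilon(s)&=\IG^\gamma_i(\Phi_s)-\IG^\gamma_j(\Phi_s)\,,\\
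      F(\bx)&=\int_K\operatorname{sgn}(D^\varepsilon(s))
      \Bigl(2\Phi_s(\bx)-\sum_{k=1}^n\chi_{s,k}(x_k)\Bigr)\,ds\,.
    \end{aligned}
  \]
  The function $F$ is $C^\infty$ and symmetric in $x_i,x_j$.  The
  $k$-th partial derivative of the expression in large parentheses is
  $\chi_{s,k}'(x_k)$ times a number in $[-1,1]$, so
  \[
    |\partial_kF(\bx)|\leq\int_K|\chi_{s,k}'(x_k)|\,ds\,.
  \]

  Let $2\varepsilon$ be smaller than the distances between the sets
  $K_h$, and smaller than the distance from $K$ to $\{0,\delta\}$.  Fix
  $x_k$.  If $\chi'_{s,k}(x_k)\neq0$, then $s$ is within $\varepsilon$
  of a point $u$ of $x_k+\delta\Z$.  This point lies in $(0,\delta)$,
  so it is determined by $x_k$.  All such $s$ therefore lie in a single
  $K_h$ and share the same $(\by,\bw)$.  On the rising ramp
  $x_k=u+\delta y_k$, and on the falling ramp $x_k=u+\delta(y_k+1)$, so
  only one ramp is involved.  A ramp has total variation $1$, and we
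  conclude that $|\partial_kF|\leq1$.

  The function $\sum_k\chi_{s,k}(x_k)$ gives $x_i$ the credit
  $\chi_{s,i}(q_i)-\chi_{s,i}(p_i)$, and gives $x_j$ the same amount.
  By Fubini's theorem,
  \[
    \Delta_{ij}(\gamma)\geq\IG_i^\gamma(F)-\IG_j^\gamma(F)
    =2\int_K|D^\varepsilon(s)|\,ds\,.
  \]
  Letting $\varepsilon\to0$, Fatou's lemma gives
  $\Delta_{ij}(\gamma)\geq2\theta^2|E_{ij}|$.  Now let $\theta\to1$.

  (2) If (\ref{e:cong}) fails at a regular $s$, then by
  Lemma~\ref{l:arith} some $c_{s,\by}$ with $\by\in V_\pi$ is not
  $S_\pi$-invariant.  So it is not invariant under the permutations of
  some block $O$.  The transpositions within $O$ that do preserve it
  form a disconnected graph on $O$, since those of a connected graph
  generate all permutations of $O$.  A disconnected graph lacks at
  least $|O|-1$ edges.  Thus $s$ belongs to at least $|O|-1$ of the
  sets $E_{ij}$ with $\{i,j\}\subseteq O$.  By (1), the set of such $s$
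  has measure at most
  \[
    \frac1{|O|-1}\binom{|O|}{2}\frac{\Delta(\gamma)}2
    =\frac{|O|\,\Delta(\gamma)}4\,.
  \]
  Summing over the blocks with $|O|\geq2$ proves (2).
\end{proof}

The first consequence is a stability theorem whose constant does not
depend on the domain or on the length of the path.

\begin{thm}\label{t:stable}
  Let $X$ be invariant under all permutations fixing $\bp$ and $\bq$,
  and let $\gamma$ be a path from $\bp$ to $\bq$ in $X$.  For every
  $\rho>n\Delta(\gamma)/8$ there is a symmetry-preserving path from
  $\bp$ to $\bq$ that stays within distance $\rho$ of $X$.
\end{thm}

\begin{proof}
  Take $\delta=2\rho>n\Delta(\gamma)/4$.  Let $\pi$ be the orbit
  partition of a Sylow subgroup of the group fixing $\bp$ and $\bq$.
  By Proposition~\ref{p:quant}, some regular $s$ satisfies
  (\ref{e:cong}).  Lemma~\ref{l:connect} then joins $\bp$ to $\bq$ in
  $V_\pi$ within distance $\rho$ of $X$.  Apply Theorem~\ref{t:sylow}
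  to the invariant set of all points within distance $\rho$ of $X$.
\end{proof}

The second consequence is the exact cost of avoiding the straight
line.  To state it we need a classical fact \cite{ram}.

\begin{thmram}
  If $n\geq2$ is not a prime power, then the numbers $\binom nk$,
  $0<k<n$, have greatest common divisor $1$.
\end{thmram}

\begin{definition}
  For $n$ not a prime power, let
  \[
    \Lambda(n)=\min\Bigl\{\,\sum_{k=1}^{n-1}|a_k|\binom nk\;:\;
    a_k\in\Z,\ \ \sum_{k=1}^{n-1}a_k\binom nk=1\Bigr\}\,.
  \]
  For a path from $\zero$ to $\one$, the \emph{missed fraction} is
  $|\{u\in[0,1]:u\one\notin\Gamma\}|$.
\end{definition}

\begin{thm}\label{t:cost}
  Fix $m\in[0,1]$, and consider the paths from $\zero$ to $\one$ with
  missed fraction $m$.
  \begin{itemize}
  \item[(1)] If $n$ is a prime power, their least asymmetry is $4m/n$.
    It is attained by a strictly monotonic smooth path.
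  \item[(2)] Otherwise some of them are symmetry-preserving, and the
    infimum of the lengths of these is
    $\sqrt n\,\bigl(1-m+m\Lambda(n)\bigr)$.
  \end{itemize}
\end{thm}

\begin{proof}
  The straight line settles the case $m=0$, so let $m>0$.  For the
  lower bounds take $\delta$ so large that
  $\Gamma\subseteq(1-\delta,\delta)^n$, and consider regular
  $s\in(0,1)$.  The only grid value that a coordinate of $\gamma$ can
  reach is then $s$.  The path visits only cubes with
  $\by\in\{-1,0\}^n$.  We label such a cube by $B=\{k:y_k=0\}$, and
  write $c_B$ for its flux.  The path starts in the cube $\emptyset$
  and ends in the cube $[n]$.  If $s\one\notin\Gamma$, it has no
  crossing of type~$[n]$.

  \emph{Lower bound in} (1).  Let $n$ be a power of $\ell$, and let
  $\pi$ have a single block.  If $s\one\notin\Gamma$, then
  \[
    \sum_{A\text{ split}}c_\emptyset(A)=\sum_Ac_\emptyset(A)=-1\,,
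  \]
  so (\ref{e:cong}) fails.  Proposition~\ref{p:quant} gives
  $m\leq n\Delta(\gamma)/4$.

  \emph{Upper bound in} (1).  Divide $[0,m]$ into equal intervals
  $J_1,\dots,J_n$.  Let $b_k$ be a $C^\infty$ function that is positive
  in the interior of $J_k$ and zero elsewhere, with $|b_k'|<1$.  The
  path $\gamma_k(t)=t+b_k(t)$ is strictly monotonic and has missed
  fraction $m$.  Let $F$ be symmetric in $x_i,x_j$, with all
  $|\partial_kF|\leq1$.  Outside $J_i\cup J_j$ the integrands of
  $\IG_i^\gamma(F)$ and $\IG_j^\gamma(F)$ agree, so
  \[
    |\IG_i^\gamma(F)-\IG_j^\gamma(F)|
    \leq\int_{J_i\cup J_j}(\gamma_i'+\gamma_j')\,dt=\frac{4m}n\,.
  \]

  \emph{Upper bound in} (2).  Let $(a_k)$ attain $\Lambda(n)$, and let
  $\eta>0$.  For each nonempty proper subset $A$ of $[n]$, take
  $|a_{|A|}|$ copies of the arc
  \[
    t\mapsto mt\,\one+\eta\,t(1-t)\,\one_A\,,
  \]
  reversed if $a_{|A|}<0$.  As in Theorem~\ref{t:sylow}, they can be
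  joined into one path from $\zero$ to $m\one$.  This path is
  symmetry-preserving, because $S_n$ permutes the arcs and preserves
  their multiplicities.  Continue along the straight line to $\one$.
  The missed fraction is $m$, and the length tends to the stated value
  as $\eta\to0$.

  \emph{Lower bound in} (2).  Let $\gamma$ be symmetry-preserving, and
  let $N(s)$ be the number of pairs $(k,t)$ with $\gamma_k(t)=s$.
  Clearly $N(s)\geq n$ for $s\in(0,1)$.  We claim that
  $N(s)\geq n\Lambda(n)$ for almost every $s\in(0,1)$ with
  $s\one\notin\Gamma$.

  By Proposition~\ref{p:quant} we may assume that $s$ lies in no
  $E_{ij}$.  Then each $c_B$ is invariant under all permutations that
  preserve $B$.  For $B\subsetneq C$, let $T(B,C)$ be the number of
  crossings from $B$ to $C$ minus the number from $C$ to $B$.  Then
  \[
    T(B,C)=-c_B(C\setminus B)=c_C(C\setminus B)\,.
  \]
  Fix the sizes $|B|=k<|C|=k'$.  The first equality shows that $T$ does
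  not change when only $C$ varies, and the second shows that it does
  not change when only $B$ varies.  Two $k$-sets that differ by
  exchanging one element lie in a common $k'$-set, so these moves
  connect all the pairs $(B,C)$.  Hence $T(B,C)$ is an integer
  $\tau_{kk'}$ that depends only on the sizes.  Also $\tau_{0n}=0$.

  For $r\in[n]$, consider the crossings between a label of size less
  than $r$ and a label of size at least $r$.  Counted with signs they
  add up to $1$, that is,
  \[
    \sum_{k<r\leq k'}\tau_{kk'}\,\frac{n!}{k!\,(k'-k)!\,(n-k')!}=1\,.
  \]
  The multinomial coefficient is a multiple of both $\binom nk$ and
  $\binom n{k'}$.  In each nonzero term, at least one of $k,k'$ lies
  strictly between $0$ and $n$.  So the absolute values of the terms
  add up to at least $\Lambda(n)$, and there are at least $\Lambda(n)$
  such crossings.  A crossing of type $A$ is counted for exactly $|A|$
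  values of $r$, and contributes $|A|$ to $N(s)$.  Summing over $r$
  proves the claim.

  Finally, the Cauchy--Schwarz inequality and (\ref{e:area}) give
  \[
    \sqrt n\,L(\gamma)\geq\sum_{k=1}^n\int_0^1|\gamma_k'|\,dt
    \geq\int_0^1N(s)\,ds\geq n\bigl(1-m+m\Lambda(n)\bigr)\,.\qedhere
  \]
\end{proof}

We can now measure the conflict between symmetry and the hypothesis of
the Gradient Theorem in \cite{lerma}.

\begin{cor}
  Let $x_i,x_j$ be interchangeable.  If $\max(x_i,x_j)$ is
  differentiable at $\gamma(t)$ for almost every $t$, then
  $\Delta_{ij}(\gamma)\geq2|q_i-p_i|$.  This is the largest value that
  $\Delta_{ij}$ can take on a monotonic path.
\end{cor}

\begin{proof}
  We may assume $p_i\neq q_i$.  The planar path
  $(\gamma_i-p_i,\gamma_j-p_i)/(q_i-p_i)$ is Lipschitz and lies on the
  diagonal only for a null set of times, so its missed fraction is $1$.
  By Theorem~\ref{t:cost} with $n=2$, its asymmetry is at least $2$.
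  Scaling back gives the bound, using functions of $x_i,x_j$ alone.  On
  a monotonic path each of the two attributions has absolute value at
  most $|q_i-p_i|$.
\end{proof}

The following example describes the smallest case in which the line
can be avoided.

\begin{example}
  Let $n=6$.  Reducing $6a+15b+20c=1$ modulo $5$, $2$ and $3$ shows
  that none of $a,b,c$ can vanish.  Since $6+15-20=1$, we get
  $\Lambda(6)=41$.  The corresponding path goes from $\zero$ to $\one$
  along each of the $6$ arcs on which one variable runs slightly ahead,
  and along each of the $15$ arcs on which two do.  In between, it
  returns along the $20$ arcs on which three do.  It preserves symmetry
  for every pair of variables and misses the whole open segment.  No
  path with these two properties is shorter than $41$ times the
  segment.

  The cost can be far larger.  Let $d=\ell^e$ divide $n$.  In any
  solution of $\sum a_k\binom nk=1$, some $k$ with $a_k\neq0$ has
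  $\ell\nmid\binom nk$.  The identity $k\binom nk=n\binom{n-1}{k-1}$
  then gives $d\mid k$, so $\Lambda(n)\geq\binom nd$.  For images with
  $28\times28$ pixels the line can be avoided, but
  $\Lambda(784)\geq\binom{784}{49}\geq16^{49}>10^{59}$.  With
  $32\times32$ pixels not one point of it can be avoided.
\end{example}

One might hope to shorten the proofs by showing that a
symmetry-preserving path becomes symmetric once the pieces travelled
in opposite directions are cancelled.  This is false.

\begin{counterex}\label{x:cube}
  Take a unit cube in $\R^3$ with vertices $\bz+\mathbf v$,
  $\mathbf v\in\{0,1\}^3$, contained in the half-space $x_1>x_2$.  Put
  $(a_1,a_2,a_3)=(1,1,-2)$.  Give the edge that leaves $\bz+\mathbf v$
  in the positive $k$-th direction the multiplicity
  $(-1)^{v_1+v_2+v_3}a_k$, a negative sign meaning reversal.  Since
  $a_1+a_2+a_3=0$, inflow equals outflow at each vertex, so one closed
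  loop traces all the edges with these multiplicities.  Its attribution
  to $x_k$ is
  \[
    -a_k\sum_{\mathbf v}(-1)^{v_1+v_2+v_3}F(\bz+\mathbf v)\,,
  \]
  which is the same for $k=1$ and $k=2$.  Attach the loop to the
  straight line from $(0,0,0)$ to $(1,1,2)$ by a segment travelled
  forth and back.  The resulting path is symmetry-preserving, although
  the loop does not cancel and has no mirror image in the half-space
  $x_1<x_2$.
\end{counterex}

\section{Conclusions}

Without monotonicity, preserving symmetry forces a path to contain a
tied connection from baseline to input for each prime separately.  In
a symmetric domain, the existence of these connections is also
sufficient.  With $n$ interchangeable variables they include the
straight line exactly when $n$ is a prime power, and then missing a
fraction $m$ of the line costs an asymmetry of $4m/n$.  For other $n$
the cost can be paid in length instead.  In no dimension can a
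symmetry-preserving path avoid the ties between two interchangeable
variables that change from baseline to input.

The exact paths that avoid the line are too long to be recommended in
practice, so the results support the choice made in IG.  They concern
a single path chosen independently of the network, and do not cover
averages of paths or paths adapted to $F$.  We do not know whether the
factor $n/8$ in Theorem~\ref{t:stable} is optimal.

\end{document}
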